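# Extensive Memory in Unbiased Networks of Identical Memristors and Resistors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electronic reservoir must both store and transform its input. Sheldon, Kolchinsky and Caravelli assigned storage to inductors and capacitors, having found in simulations that enlarging a network of identical volatile memristors barely lengthens its memory. We show that in their noise-free device model this division of labor is unnecessary. We consider bounded stationary inputs that are Hölder continuous, rarely close to zero, and change sign often, such as saturated, smoothed Gaussian noise. For any fixed order $n$ and accuracy, we construct weakly driven networks of $N=O(T^n)$ identical memristors and at most $N^2$ resistors whose linear readouts recall, in mean square, every product of up to $n$ input values from the last $T$ time units. The total $n$th-order memory is thus extensive in the number of memristors, with no reactive elements, amplifiers or bias sources. If size is unrestricted the resistors can be removed, and memristor-only networks approximate every square-integrable function of the past input. The constructions require extreme precision in the components and the readout.

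## Introduction

A reservoir computer drives a dynamical system with a signal and fits a linear readout to its state. What it can learn depends on which functions of the past input lie near the span of the state variables [1]. Electronic reservoirs can in principle be very large, so it matters whether this span keeps improving as elements are added.

Sheldon, Kolchinsky and Caravelli [2] studied this question through the *total memory* of order $n$, which they call extensive when it grows in proportion to the number of state variables. Building on the theory of linear reservoirs [3, 4], they designed LRC circuits with extensive linear memory. They also gave numerical evidence of extensive quadratic memory when an LRC layer drives a layer of paired memristors. Their networks of memristors alone did not scale in this way, which they related to the decay of the Volterra kernels on the relaxation time of one device. Other studies have examined the roles of volatility, device variability and topology [5, 6].

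Universality theorems for reservoirs [7, 8, 9] do not settle whether this limitation is intrinsic, because they allow the linear dynamics to be chosen. In a network of identical memristors whose only sources are multiples of the input, there is no such choice. Whenever the input vanishes, so do all currents, and every state relaxes at the same rate.

Here we show that such networks can nevertheless have extensive memory of any order. The result holds for the nondegenerate inputs defined below, without noise, and with linear resistors allowed in the wiring. The main step is to make a vanishing fraction of the memristors compute a nearly constant signal from the fluctuating input. The remaining memristors use this signal as a bias and form a delay line.

We first describe the model and the measures of memory. We then treat isolated memristors and networks, and explain the stages of the construction. Proofs are given in the supplemental material.

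## Background

### Reservoir Computing and Total Memory

Let $u(t)$ be a stationary input with continuous paths and $|u|\le1$, and let $\eta(t)\in\mathbb R^N$ be the reservoir state. A *readout* is a variable $\hat z=w_0+w\cdot\eta(0)$. The capacity for a target $z$ is

$$C[z]=1-\min_{\hat z}\frac{\mathbb E(z-\hat z)^2}{\mathbb E z^2}.$$

For ergodic inputs these expectations are the long-time averages used in [2]. The memory functions and total memories defined there are

$$m_n(\tau_1,\dots,\tau_n)=C[u(-\tau_1)\cdots u(-\tau_n)],\qquad \tau^{(n)}_\epsilon=\mathrm{vol}\{\tau\in[0,\infty)^n: m_n(\tau)>1-\epsilon\}.$$

### Input Signals

We call $u$ *admissible* if the following hold for some $\kappa\in(0,1]$ and some $C$.

- **(A1)** The $\kappa$-Hölder constant of $u$ on $[0,1]$ has finite moments of all orders.
- **(A2)** $\mathbb P(|u(0)|\le\sigma)\le C\sigma^\kappa$, and $\mathbb P(\max_{[0,1]}|u|\le\sigma)=O(\sigma^a)$ for every $a>0$.
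- **(A3)** For each sign and all $\ell>0$, $\mathbb P(\max_{[0,\ell]}(\pm u)\le\kappa)\le Ce^{-\kappa\ell}$.

For example, let $X$ be a nonzero centered stationary Gaussian process whose covariance is Lipschitz and decays exponentially. Then $u=\tanh X$ is admissible and has mean zero (Section I). This is a bounded version of the input used in [2].

Below, $C$ and $c$ denote positive constants that may change from line to line.

### Circuit Elements and Structure

We use the volatile memristor of [2, 10]. In their notation, we measure time in units of $1/\alpha$, resistance in units of $R_{\rm off}$, and voltage in units of $\alpha\beta$. Then

$$V=(1-\chi\eta)I,\qquad \dot\eta=-\eta+I,$$

and hard barriers confine $\eta$ to $[0,1]$. All devices share the same $\chi\in(0,1)$.

A *network* is a finite graph whose edges are memristors or positive linear resistors. Memristor $j$ is in series with a generator $v_ju(t)$, and there are no other sources. Resistors have no state, so the dimension $N$ is the number of memristors. The memristor networks of [2] are those without resistors.

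A memristor acts as a unit resistor in series with a generator $\chi\eta I$. The memristor currents therefore satisfy

$$I=\Omega\,(vu+\chi HI),\qquad H=\operatorname{diag}\eta. \tag{1}$$

Here $\Omega$ is the current response to the generators at $\eta=0$. Reciprocity makes it symmetric, and power balance gives $0\le\Omega\le\mathrm{Id}$. Hence $I=u\,g(\eta)$, where $\|g\|_2\le\|v\|_2/(1-\chi)$ and $g$ has Lipschitz constant at most $\chi\|v\|_2/(1-\chi)^2$.

We call the network *weakly driven* if $\|v\|_2\le(1-\chi)^2/2$. This lies within the feasibility bound of [2]. The barriers cannot increase Euclidean distances, so any two trajectories approach each other at rate at least $1/2$. There is thus a unique trajectory defined for all time. It satisfies $\eta_j\le\|v\|_2/(1-\chi)$ and never meets the upper barrier. We treat the lower barrier exactly.

## Results

### Isolated Memristors

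Without coupling, the limitation seen in [2] is real. Call memristors *isolated* if each is connected directly across its own generator, as in the single and paired sub-circuits of [2].

**Proposition (Bounded Memory of Isolated Memristors).** *Let $u=\tanh X$, where $X$ is Gaussian white noise passed through a nonzero, stable, strictly proper rational filter. Then $m_1(\tau)\to0$ as $\tau\to\infty$, uniformly over all reservoirs of isolated memristors. For fixed $\epsilon\in(0,1)$, their total linear memory is therefore bounded independently of their number and driving amplitudes.*

### Memristor Networks

Coupling the same devices removes this ceiling.

**Theorem 1 (Extensive Memory).** *Fix $\chi$, an admissible input, an order $n\ge1$ and $\epsilon\in(0,1)$. There is a constant $C$ such that, for every $T\ge1$, some weakly driven network of $N\le CT^n$ memristors and at most $N^2$ resistors satisfies*

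$$m_k(\tau_1,\dots,\tau_k)>1-\epsilon\quad\text{for all }k\le n\text{ and all }\tau_1,\dots,\tau_k\in[0,T].$$

*In particular, $\tau^{(n)}_\epsilon\ge T^n\ge N/C$.*

The order $T^n$ cannot be improved in general. Suppose $u$ has mean zero and finite range of dependence less than $\Delta$. Products over different sets of $n$ multiples of $\Delta$ are then orthogonal. Their capacities sum to at most $N+1$ by Bessel's inequality, as in [1]. Any reservoir satisfying the conclusion of Theorem 1 for this input therefore has $N+1\ge(1-\epsilon)\binom{\lfloor T/\Delta\rfloor}{n}$.

**Theorem 2 (Universality without Resistors).** *For an admissible input, readouts of weakly driven networks containing only identical memristors and their generators are dense in the square-integrable functions of $(u(s))_{s\le0}$. For every $n$ and $\epsilon\in(0,1)$, the total memory $\tau^{(n)}_\epsilon$ is unbounded over these networks.*

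Theorem 2 gives no bound on size.

### Programming a Resistive Network

For bounded continuous functions, define

$$Kf(t)=\int_0^\infty e^{-s}f(t-s)\,ds,\qquad J=1+K,\qquad \Gamma f(t)=f(t)+\sup_{s\le t}e^{s-t}\max(-f(s),0).$$

By Skorokhod's reflection formula [11], the bounded solution of $\dot\eta=-\eta+I$ with a barrier at zero is

$$\eta(t)=\Gamma KI(t)=\sup_{s\le t}\int_s^te^{r-t}I(r)\,dr. \tag{2}$$

The barrier acts only at $\eta=0$, so $(\eta^2)'=-2\eta^2+2\eta I$. Equivalently, $K(\eta I)=\frac12J(\eta^2)$. Writing $x=Ku$, eqn. (1) becomes

$$\eta_j=\Gamma\Big((\Omega v)_j\,x+\frac\chi2\sum_l\Omega_{jl}\,J(\eta_l^2)\Big). \tag{3}$$

Although $\Omega$ is symmetric, widely separated amplitudes make the coupling effectively one-way. A *program* of length $N$ is a sequence of *lines*

$$y_j=\Gamma\Big(a_jx+\sum_{l<j}c_{jl}\,J(y_l^2)\Big),\qquad j=1,\dots,N, \tag{4}$$

with arbitrary real coefficients.

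**Lemma 1 (Realization of Programs).** *For every program of length $N$ and every $\delta>0$, there are a weakly driven network with $N$ memristors and at most $N^2$ resistors, and scales $s_j>0$, such that $|\eta_j/s_j-y_j|\le\delta$ for all $j$, all times and all continuous inputs with $|u|\le1$.*

A *signal* is a linear combination of the functions $J(y_l^2)$. Lines can be read out, while signals can be fed to later lines.

Any signal $z$ is a difference $z_1-z_2$ of nonnegative signals. Since $\Gamma$ fixes nonnegative functions, we may append $z_1$, $z_2$ and $z_1+z_2$ as lines. Then

$$J(z^2)=2J(z_1^2)+2J(z_2^2)-J\big((z_1+z_2)^2\big)$$

is a signal. Applying this to a sum and a difference, as in the hybrid design of [2], shows that

$$y*z:=J(yz)$$

is obtained exactly from any two signals with six more lines.

### Generating a Bias from the Input

If the constant $1$ were a signal, then $1*z=Jz$ would give us linear filtering. To approximate it, we start from an oppositely driven pair:

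$$x_\pm=\Gamma(\pm x),\qquad p_\pm=J(x_\pm^2),\qquad p=p_++p_-,\qquad\theta=\frac{p_+-p_-}{p}.$$

Here $0\le x_\pm\le1$ and $0\le p_\pm\le2$. For admissible inputs, almost surely $p>0$ at all times.

The first ingredient is a Richardson iteration that undoes $J$ and divides by $p$.

**Lemma 2 (Division).** *Let $f,q$ be bounded and continuous on $(-\infty,0]$, with $0<\rho\le q\le4$. Set $z_0=0$ and $z_{j+1}=z_j+(Jf-q*z_j)/36$. Then*

$$\|z_k-f/q\|_\infty\le(1+k)\,e^{-\rho(k-1)/72}\,\|f\|_\infty/\rho .$$

Say that a signal $z$ *represents* the ratio $z/p$. With $q=p$ and $f=yz$, Lemma 2 multiplies represented quantities, provided $p$ stays away from zero. The constant signal we seek represents $1/p$, so it suffices to represent $p$ and take a reciprocal.

If $Z$ represents $e^{i\lambda\theta}$, then $p*Z$ represents $J(p^2e^{i\lambda\theta})/p$. We can thus represent

$$e^{-i\lambda\theta}\,\frac{J(p^2e^{i\lambda\theta})}{p}=p+e^{-i\lambda\theta}\,\frac{G_\lambda}{p},\qquad G_\lambda:=K(p^2e^{i\lambda\theta}). \tag{5}$$

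The second ingredient is that rapid oscillation suppresses the last term.

**Lemma 3 (Nondegeneracy of the Pair).** *For an admissible input:*

1. *$\mathbb P(p(0)\le\sigma)=O(\sigma^a)$ for every $a>0$.*
2. *$\mathbb E|G_\lambda(0)|\le C\lambda^{-c}$ for $\lambda\ge1$.*

Repeated squaring reaches frequency $\lambda$ with $O(\log\lambda)$ multiplications. This is why an accurate bias takes few memristors.

### A Delay Line without Inductors

Given the bias, each application of the all-pass filter $2J-3$ costs six lines. Its powers form a Laguerre filter bank of the kind used by Lee and Wiener [12].

To state the accuracy, let $\|f\|_\gamma=\sup_{s\le0}e^{\gamma s}|f(s)|$. For $0<\delta\le1/2$, say that $F$ is *$\delta$-close* to $z$ if $\mathbb P(\|F-z\|_\delta>\delta)\le\delta$.

**Lemma 4 (Delay Line).** *For an admissible input and $0<\delta\le1/2$, there is a constant $C$ with the following property. For every $T\ge1$, some program of length at most $CT$ has a signal $b$ that is $\delta$-close to $1$ and, for each $\tau\in[0,T]$, a signal $F_\tau$ that is $\delta$-close to $x(\cdot-\tau)$.*

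Each product of delayed values then costs a bounded number of lines. On rare inputs the computation fails badly. A final stage uses the lower barrier to limit the outputs, which converts accuracy in probability into accuracy in mean square.

## Discussion

The relaxation time of a memristor does not bound the noise-free memory of a memristor network. For admissible inputs, identical devices coupled by resistors attain the scaling for which [2] introduced hybrid reservoirs, and they do so at every order. The lower barrier, which erases the memory of an isolated device, is useful in a network: it produces the phase $\theta$ and limits rare errors.

Some condition on the input is unavoidable. During a silent interval every readout has the form $w_0+w_1e^{-t}$, so no network can reproduce a delay accurately for all bounded inputs.

These are existence results, and the circuits are not practical designs. In any weakly driven network, inputs older than $T$ affect the state by only $O(e^{-T/2})$, and our hierarchy of amplitudes demands far more precision than this. The results are therefore consistent with the lattice simulations of [2]. We leave open whether extensive scaling survives when resistors are forbidden or are counted in the size.

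## Supplemental Material

### I. Gaussian Inputs

Let $u=\tanh X$, with $X$ as in the Background and covariance $r$. Kolmogorov's continuity criterion gives (A1) for $\kappa<1/2$. Since $X$ has a spectral density, its values at any $k$ distinct times have a bounded joint density. This gives (A2).

For (A3), sample $X$ at $k$ times with a large fixed spacing. The covariance matrix has its eigenvalues in $[0.99\,r(0),1.01\,r(0)]$. The joint density is then at most $(1.01/0.99)^{k/2}$ times that of independent centered normals of variance $1.01\,r(0)$. For small $\kappa$, the probability that $\pm u\le\kappa$ at all $k$ times is at most $(3/4)^k$.

### II. Proof of the Proposition

An isolated memristor with $v>0$ obeys $\dot\eta=-\eta+vu/(1-\chi\eta)$, so $\eta\le v/(1-\chi)$. While $u\le-1/2$ and $\eta>0$, we have $\dot\eta\le-\eta-v/2$. A run of $u\le-1/2$ of length $\log(1+2/(1-\chi))$ thus resets all such memristors to zero, whatever their amplitudes. A run of $u\ge1/2$ does the same for $v<0$.

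Let $E_\ell$ be the event that $[-\ell,0]$ contains both kinds of run. The process $X$ is ergodic and has full support on compact intervals, so $\mathbb P(E_\ell)\to1$. On $E_\ell$, all states at time zero are determined by $u|_{[-\ell,0]}$. Every readout with $\mathbb E\hat z^2=1$ therefore satisfies

$$|\mathbb E[u(-\tau)\hat z]|\le\big\|\mathbb E[u(-\tau)\mid u(s),\,s\ge-\ell]\big\|_{L^2}+\mathbb P(E_\ell^c)^{1/2}.$$

Take $\ell=\tau/2$. A Gaussian process with rational spectral density has trivial remote future, and $\mathbb Eu=0$. By stationarity and reverse martingale convergence, the first term tends to zero. Finally, $m_1(\tau)$ is the supremum of the squared left side, divided by $\mathbb Eu^2$. ∎

### III. Proof of Lemma 1

Here and below we use, for $0\le\gamma\le1/2$,

$$\|Jf\|_\infty\le2\|f\|_\infty,\qquad\|Jf\|_\gamma\le3\|f\|_\gamma,\qquad\|\Gamma f-\Gamma g\|_\gamma\le2\|f-g\|_\gamma. \tag{6}$$

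Put $s_j=s^{3^j}$ with $s$ small. Define

$$\Omega_{jj}=\tfrac12,\qquad\Omega_{jl}=\Omega_{lj}=\frac{2c_{jl}s_j}{\chi s_l^2}\quad(l<j),\qquad(\Omega v)_j=s_ja_j .$$

As $s\to0$, we have $\Omega\to\frac12\mathrm{Id}$ and $v\to0$.

*The circuit.* The symmetric matrix $Y=(\Omega^{-1}-\mathrm{Id})^{-1}$ tends to $\mathrm{Id}$, so it is diagonally dominant for small $s$. We use the classical synthesis of such matrices [13]. Take terminals $j^+$ and $j^-$ for each $j$.

- If $Y_{jl}<0$, join $j^+$ to $l^+$ and $j^-$ to $l^-$, each with conductance $2|Y_{jl}|$.
- If $Y_{jl}>0$ and $l\ne j$, join $j^+$ to $l^-$ and $j^-$ to $l^+$ in the same way.
- Join $j^+$ to $j^-$ with conductance $Y_{jj}-\sum_{l\ne j}|Y_{jl}|$.

Potentials $\pm U_j/2$ at $j^\pm$ draw currents $\pm(YU)_j$. Connect memristor $j$ and its generator across $j^\pm$. Then $Y^{-1}I=vu-(\mathrm{Id}-\chi H)I$, which is eqn. (1). At most $N^2$ resistors are used.

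*The trajectory.* Since $\Gamma$ is positively homogeneous, eqn. (3) for $\tilde y_j=\eta_j/s_j$ reads

$$\tilde y_j=\Gamma\Big(a_jx+\sum_{l<j}c_{jl}J(\tilde y_l^2)+\frac{\chi s_j}4J(\tilde y_j^2)+\sum_{l>j}c_{lj}\frac{s_l^3}{s_j^3}J(\tilde y_l^2)\Big).$$

The coefficients of the last two terms tend to zero.

Use the norm $\max_j\Lambda^{-j}\|\cdot_j\|_\infty$ on the ball of radius $\Lambda^{-N}$ about $y$. The map defined by eqn. (4) is strictly triangular, so its Lipschitz constant there is at most $1/4$ for large $\Lambda$. For small $s$, the perturbed map is a $1/2$-contraction and moves $y$ by $o(1)$. It therefore has a fixed point within $o(1)$ of $y$, uniformly in the input.

After rescaling, this fixed point and the true trajectory both solve eqn. (3) and have all components bounded by $1/8$. On that set the right side of eqn. (3) is a $1/2$-contraction in the sup norm, by eqn. (6). Hence they coincide. ∎

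### IV. Proof of Lemma 2

Fix $t\le0$ and let $\langle g,h\rangle=\int_{-\infty}^te^{s-t}g(s)h(s)\,ds$, with norm $|\cdot|_t$. Since $g=(Kg)'+Kg$, integration by parts gives

$$\langle g,Kg\rangle=\tfrac12Kg(t)^2+\tfrac12|Kg|_t^2 .$$

It follows that $\langle g,Jg\rangle\ge|g|_t^2$, that $|Kg|_t\le2|g|_t$, and that $|Jg|_t\le3|g|_t$. Also $|Kg(t)|\le|g|_t$ by Cauchy–Schwarz.

Put $c=1/36$, $d_j=z_j-f/q$, $g_j=qd_j$ and $E_j=\langle d_j,qd_j\rangle$. Then $d_{j+1}=d_j-cJg_j$, so

$$E_{j+1}\le E_j-2c|g_j|_t^2+36c^2|g_j|_t^2=E_j-c|g_j|_t^2\le(1-c\rho)E_j .$$

Thus $|g_j|_t\le2\sqrt{E_j}\le4(1-c\rho)^{j/2}\|d_0\|_\infty$. At time $t$, the recursion $d_{j+1}=(1-cq)d_j-cKg_j$ now gives

$$|d_{j+1}(t)|\le(1-c\rho)|d_j(t)|+4c(1-c\rho)^{j/2}\|d_0\|_\infty .$$

Iterating yields $|d_k(t)|\le(1+k)(1-c\rho)^{(k-1)/2}\|d_0\|_\infty$, and $\|d_0\|_\infty\le\|f\|_\infty/\rho$. ∎

### V. Proof of Lemma 3

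Call a random variable $W$ *rarely small* if $\mathbb P(|W|\le\sigma)\le C\sigma^c$. Products and minima of nonnegative rarely small variables are rarely small.

*Lower bounds.* Suppose $\pm u(t_0)\ge a>0$ for some $t_0\le-1$, and that the Hölder constant on $[t_0,t_0+1]$ is at most $D$, where $D\ge1$. Put $h=(a/2D)^{1/\kappa}$. Then $\pm u\ge a/2$ on $[t_0,t_0+h]$. By eqn. (2), $x_\pm\ge ah/8$ on the second half of this interval. Hence

$$p_\pm(0)\ge K(x_\pm^2)(0)\ge e^{t_0}a^2h^3/128. \tag{7}$$

Fix a small $\mu>0$ and take $D=\sigma^{-\mu}$. With $a=\sigma^\mu$ and $t_0\in[-2,-1]$, the right side of eqn. (7) exceeds $\sigma$ for small $\sigma$. By (A1) and (A2), the probability that no suitable time and sign exist is smaller than any power of $\sigma$. This proves part 1.

Taking instead $a=\kappa$ and $t_0\in[-1-\mu\log(1/\sigma),-1]$, and using (A3), shows that both $p_+(0)$ and $p_-(0)$ are rarely small.

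Finally, suppose $|u(0)|\ge a$ and the Hölder constant on $[-1,0]$ is at most $D$. Then eqn. (2) gives $x_+(0)+x_-(0)\ge ah/4$. With $a=1/D=\sigma^\mu$, we see that this sum is rarely small too.

*The phase.* We have $\dot p_\pm=-p_\pm\pm2ux_\pm$. The functions $x_\pm$ are $2$-Lipschitz and the functions $p_\pm$ are $4$-Lipschitz. Differentiation gives

$$\dot\theta=uw,\qquad w=\frac{4(x_+p_-+x_-p_+)}{p^2}\ge\tfrac14(x_++x_-)\min(p_+,p_-).$$

Thus $\dot\theta(0)$ is rarely small.

For large $\lambda$, now define $h$ by $\lambda=h^{-1-\kappa/4}$ and put $\sigma=h^{\kappa/6}$. Outside an event of probability $Ch^c$, we have $p\ge\sigma$ on $[0,h]$, $|\dot\theta(0)|\ge\sigma$, and a Hölder constant at most $1/\sigma$ on $[0,1]$. On $[0,h]$ the function $w$ is then at most $4/\sigma$ and is $C\sigma^{-3}$-Lipschitz. Therefore

$$|\dot\theta(s)-\dot\theta(0)|\le C\sigma^{-3}h^\kappa=Ch^{\kappa/2}.$$

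Freezing the amplitude and linearizing the phase gives

$$\Big|\int_0^he^{s-h}p^2e^{i\lambda\theta}\,ds\Big|\le C\Big(h^2+\lambda h^{2+\kappa/2}+\frac1{\lambda\sigma}\Big)\le Ch^{1+\kappa/12}.$$

The integral is always bounded by $16h$, so its expected modulus is at most $Ch^{1+c}$. Now $G_\lambda(0)$ is a sum of time translates of this integral with weights $e^{-jh}$, $j\ge0$. Stationarity gives $\mathbb E|G_\lambda(0)|\le Ch^c$, proving part 2. ∎

### VI. Proof of Lemma 4

Let $M$ be a large integer, $\rho=M^{-1/2}$ and $k=\lceil M^{3/4}\rceil$. By Lemma 3, we can choose $\lambda$ to be a fixed power of $M$ with $\mathbb E|G_\lambda(0)|\le M^{-19}$.

**Step 1: the bias.** For signals $y,z$, let $y\odot z$ be the $k$th iterate in Lemma 2 with $q=p$ and $f=yz$. This is a signal and costs $O(k)$ lines.

The signals $p$ and $p_+-p_-$ represent $1$ and $\theta$. Let $2^r$ and $2^{r'}$ be the least powers of two that are at least $\lambda^2M^{10}$ and $M^4$, respectively. Using $\odot$ for multiplication and pairs of signals for complex quantities, compute representatives of

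$$\zeta=\Big(1+\frac{i\lambda\theta}{2^r}\Big)^{2^r},\qquad\hat p=\operatorname{Re}\Big(\bar\zeta\,\frac{J(p^2\zeta)}p\Big),\qquad\xi=1-\frac{\hat p^2}{M^2},\qquad\psi=\frac{\hat p}{M^2}\prod_{j=0}^{r'-1}\big(1+\xi^{2^j}\big).$$

Let $b$ be the computed representative of $\psi$. With repeated squaring this takes $O(\log M)$ operations, and hence $O(M^{3/4}\log M)$ lines.

We claim that whenever these formulas are applied to continuous functions $p_\pm\ge0$ with $\rho\le p\le4$ on all of $(-\infty,0]$,

$$|b|\le M^4\ \text{ everywhere},\qquad|b(t)-1|\le M^{-6}\ \text{ wherever }|G_\lambda(t)|\le M^{-8}. \tag{8}$$

First take the multiplications to be exact. Then $\zeta=e^{i\lambda\theta}+O(M^{-10})$, and eqn. (5) gives

$$|\hat p-p|\le|G_\lambda|/\rho+O(M^{-9}).$$

Since $|G_\lambda|\le16$, we have $|\hat p|\le M$. Hence $\xi\in[0,1]$ and $|p\psi|\le8M^3$.

Where $|G_\lambda|\le M^{-8}$, we have $\hat p\ge\rho/2$ and $\xi^{2^{r'}}\le e^{-M/4}$. There

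$$p\psi=\frac p{\hat p}\big(1-\xi^{2^{r'}}\big)=1+O(M^{-7}).$$

All exact intermediate quantities and coefficients are bounded by a fixed power of $M$. By Lemma 2, each use of $\odot$ adds an error at most $\exp(-M^{1/5})$. The $O(\log M)$ operations amplify these errors by at most $M^{O(\log M)}$. This proves eqn. (8).

**Step 2: the chain.** Using $O(M)$ further lines, form the signals

$$z_0=\tfrac18J\big([\Gamma(2b+x)]^2-[\Gamma(2b-x)]^2\big),\qquad z_{j+1}=2\,b*z_j-3z_j\quad(j<M).$$

If $b\ge1/2$ everywhere, then $z_0=J(bx)$. If $b\equiv1$, then $z_j=A^jJx$, where $A=2J-3=2K-1$. The frequency response of $A$ is $a=(1-i\omega)/(1+i\omega)$, and that of $J$ is $(3+a)/2$.

We will need the operator bound

$$\|A^j\|_{\infty\to\infty}\le C(1+j)^{3/2}. \tag{9}$$

Let $h_j$ be the kernel of $KA^j$, whose Fourier transform is $a^j/(1+i\omega)$. Plancherel gives $\|h_j\|_{L^2}=O(1)$ and $\|th_j\|_{L^2}=O(1+j)$. Splitting at $t=1+j$ and applying Cauchy–Schwarz gives $\|h_j\|_{L^1}=O(\sqrt{1+j})$. Since $A^{j+1}+A^j=2KA^j$, eqn. (9) follows.

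The function

$$\Psi_\tau(a)=\frac2{3+a}\exp\Big(-\tau\frac{1-a}{1+a}\Big)$$

is analytic and bounded by $1$ in the unit disc. On the circle, its product with $(3+a)/2$ is $e^{-i\omega\tau}$. Let $P_\tau(a)=\sum_{j<M}\pi_ja^j$ be the $M$th Fejér mean of its Taylor series. The coefficients are real, $|\pi_j|\le1$, and $|P_\tau|\le1$ on the circle. Define

$$F_\tau=\sum_{j<M}\pi_jz_j .$$

Near the arc corresponding to $|\omega|\le W$, the boundary values of $\Psi_\tau$ are $C_W(1+\tau)$-Lipschitz. The Fejér kernel has mass $O(1/(M\varphi))$ outside $[-\varphi,\varphi]$. Taking $\varphi=((1+\tau)M)^{-1/2}$ gives $|P_\tau-\Psi_\tau|\le C_W\sqrt{(1+\tau)/M}$ on this arc.

If $S$ is the spectral measure of $u$, the stationary process $g=P_\tau(A)Ju-u(\cdot-\tau)$ therefore satisfies

$$\mathbb Eg^2\le C_W\frac{1+\tau}M+16\,S(|\omega|>W). \tag{10}$$

Moreover, $\|Kg\|_\delta\le\int_{-\infty}^0e^{\delta s}|g(s)|\,ds$. Hence

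$$\mathbb E\,\|P_\tau(A)Jx-x(\cdot-\tau)\|_\delta\le\delta^{-1}(\mathbb Eg^2)^{1/2}. \tag{11}$$

**Step 3: the remote past.** The hypothesis $p\ge\rho$ of eqn. (8) may fail somewhere in the past. We show that sufficiently old failures have negligible effect.

Regard each signal above as a formula in three arbitrary continuous functions $(x,p_+,p_-)$ bounded by $4$, with $y*z$ interpreted as $J(yz)$. Its *gain* is the least $B\ge1$ that bounds both its sup norm and its Lipschitz constant in $\|\cdot\|_\delta$. By eqn. (6),

$$B(y*z)\le6B(y)B(z),\qquad B(\Gamma y)\le2B(y).$$

The division iteration is affine in its iterate, so $B(y\odot z)\le e^{Ck}B(y)B(z)$.

Each of the $O(\log M)$ operations in Step 1 thus at most doubles the largest log-gain and adds $O(k)$. It follows that $\log B(b)=M^{O(1)}$. Each stage of the chain multiplies the gain by at most $CB(b)$. So there is a fixed $d\ge2$ such that $b$ and every $F_\tau$ have gain at most $\exp(M^d)$.

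Put $L=M^{d+1}$ and consider the event

$$\mathcal E=\Big\{\min_{[-L,0]}p\ge\rho\Big\}\cap\Big\{\max_{[-M^2,0]}|G_\lambda|\le\tfrac12M^{-8}\Big\}.$$

The functions $p$ and $G_\lambda$ are Lipschitz with constants $8$ and $32$. Union bounds over grids, together with Lemma 3, give

$$\mathbb P(\mathcal E^c)\le\frac{CL}\rho\,\mathbb P(p(0)\le2\rho)+CM^{18}\,\mathbb E|G_\lambda(0)|\longrightarrow0 .$$

On $\mathcal E$ we make three successive replacements.

First, replace $p_\pm(s)$ by $p_\pm(\max(s,-L))$. This changes $b$ and $F_\tau$ by at most $C\exp(M^d-\delta L)=o(1)$ in $\|\cdot\|_\delta$. It changes $G_\lambda$ on $[-M^2,0]$ by at most $32e^{M^2-L}$. Now eqn. (8) applies. The new bias $\tilde b$ is bounded by $M^4$ and is within $M^{-6}$ of $1$ on $[-M^2,0]$.

Second, replace $\tilde b(s)$ by $\bar b(s)=\tilde b(\max(s,-M^2))$. As a function of a bias bounded by $M^4$, the chain output has Lipschitz constant $\exp(O(M\log M))$ in $\|\cdot\|_\delta$. The change is therefore at most $\exp(O(M\log M)-\delta M^2)=o(1)$.

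Third, replace $\bar b$ by $1$. We have $|\bar b-1|\le M^{-6}$ everywhere, so the operator $\bar Az=2J(\bar bz)-3z$ satisfies $\|\bar A-A\|_{\infty\to\infty}\le4M^{-6}$. Use eqn. (9) in the identity

$$\bar A^j-A^j=\sum_{l<j}A^{j-1-l}(\bar A-A)\bar A^l .$$

Induction gives $\|\bar A^j\|=O(M^{3/2})$ for $j\le M$, and then $\|\bar A^j-A^j\|=O(M^{-2})$. Consequently $P_\tau(\bar A)J(\bar bx)=P_\tau(A)Jx+O(1/M)$ in the sup norm.

On $\mathcal E$ we have thus shown, uniformly in $\tau$,

$$\|b-1\|_\delta=o(1),\qquad\|F_\tau-P_\tau(A)Jx\|_\delta=o(1).$$

Choose $W$ large, and then $M=\lceil CT\rceil$ with $C$ large. Eqns. (10) and (11) and Markov's inequality give the required closeness. The program has length $O(M)$. ∎

### VII. Proof of Theorem 1

Consider a monomial $z(t)=\prod_{l=1}^kx(t-\tau_l)$ with $k\le n$ and $0\le\tau_l\le T+1$. Since $\dot x=u-x$, we have $|z|\le1$ and $|\dot z|\le2n$.

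**Products.** Any fixed formula made of linear combinations, products and $J$ preserves closeness in the following sense. If its arguments are $\delta$-close to processes bounded by $1$, with $\delta$ small enough, then its value is as close as desired to its value on those processes. This follows by induction from eqn. (6) and the bound

$$\|F_1F_2-z_1z_2\|_{2\gamma}\le D_1D_2+B(D_1+D_2),$$

which holds when $|z_1|,|z_2|\le B$ and $D_l=\|F_l-z_l\|_\gamma$.

By eqn. (9), the series $J^{-1}=\frac23\sum_j(-A/3)^j$ converges in the sup operator norm. Truncate it, and implement each $J$ in it as $b*(\cdot)$. Applied to $F_1*F_2$, this gives a fixed formula approximating the ordinary product.

Lemma 4 therefore has the following consequence for any $\delta_1>0$. After a common program of length $O(T)$, each monomial $z$ has a $\delta_1$-close signal $F$ that costs $O(1)$ more lines. The constants do not depend on $T$ or on the delays.

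**Limiting the outputs.** Use Lemma 4 once more, with $T=1$, to obtain a separate signal $b_0$ that is $\delta_0$-close to $1$. Put $f=(2n+1)b_0$. This signal comes from a fixed finite program, so $|f|\le B_0$ for a deterministic constant $B_0$ independent of $T$ and $\delta_1$. Define

$$R[F,f]=\Gamma(F+f)-\Gamma(F-f)-\Gamma(f)+\Gamma(-f).$$

This is a linear combination of four lines. By eqn. (6), it is $4$-Lipschitz in $F$ and $8$-Lipschitz in $f$. It vanishes when either argument is zero. Hence $|R[F,f]|\le8B_0$ for every $F$, and $|R[z,f]|\le4$.

Since $z+\dot z\le2n+1$, the function $e^t(2n+1-z(t))$ is nondecreasing. This gives $\Gamma(z-2n-1)=0$, and so $R[z,2n+1]=z$. At time zero, therefore,

$$\mathbb E|R[z,f]-z|^2\le64(2n+1)^2\delta_0^2+25\delta_0,$$

$$\mathbb E|R[F,f]-R[z,f]|^2\le16\delta_1^2+256B_0^2\delta_1 .$$

Choose $\delta_0$ first and $\delta_1$ second. Each monomial is then read out to any prescribed mean-square accuracy with $O(1)$ lines of its own.

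**From $x$ to $u$.** Fix a small $h>0$. The variable

$$\bar u_j=\frac{x(-jh)-e^{-h}x(-(j+1)h)}{1-e^{-h}}$$

is a weighted average of $u$ over $[-(j+1)h,-jh]$. By (A1) and $|u|\le1$, each target $\prod_lu(-\tau_l)$ is within $Cnh^\kappa$ in $L^2$ of a product of such averages.

That product is a combination of at most $2^n$ monomials in $x$ with delays in $h\mathbb Z\cap[0,T+1]$. Its coefficients are bounded in terms of $h$ and $n$. There are $O(T^n)$ such monomials, so a program of length $O(T^n)$ approximates all targets to any fixed absolute accuracy.

By (A2) and a union bound, there is a $\sigma>0$ such that, with probability at least $1/2$, all factors of a given target exceed $\sigma$ in modulus. The second moments of the targets are thus bounded below uniformly, and small absolute error gives normalized error below $\epsilon/2$. Only finitely many readouts have been used. Lemma 1, with small enough tolerance, supplies a network with normalized error below $\epsilon$. ∎

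### VIII. Proof of Theorem 2

Polynomials in finitely many values $u(-\tau)$ are dense in the square-integrable functions of the past, by martingale convergence and the Stone–Weierstrass theorem. Theorem 1 approximates each such polynomial. It remains to remove the resistors from a fixed weakly driven network.

Replace each resistor $R$ by $\ell$ identical parallel strings of $\lceil\ell R\rceil$ memristors, with generator amplitudes zero. The norm $\|v\|_2$ is unchanged, so the new network is weakly driven. By symmetry and uniqueness of the trajectory, the strings in a bundle carry equal currents.

Each bundle has resistance at least $(1-\chi)R$. Power balance therefore bounds its total current independently of $\ell$. Each new memristor then carries current $O(1/\ell)$ and, by eqn. (2), has state $O(1/\ell)$. So the resistance of the bundle is $R+O(1/\ell)$ at all times.

The currents in the original memristors are consequently $u\,g(\eta)+O(1/\ell)$. Contraction at rate $1/2$ shows that their states change by $O(1/\ell)$, uniformly in time and input. Letting $\ell\to\infty$ recovers each of the finitely many readouts used in Section VII, which proves both assertions. ∎
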